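# Fair Hierarchies and Costly Switching: A 4/3 Law for a Mean-Field Game of Networks Security

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-field game of Katsikas and Kolokoltsov, an agent moves along a hierarchy of $n$ levels at rates set by a behaviour that can be changed for a fee. Detailed balance makes every behaviour fair: whoever keeps it spends equal time on all levels. We ask how large the fee must be to stop agents from climbing by alternating between fair behaviours. We take rates that are i.i.d. along the hierarchy, bounded above and below, and not proportional across behaviours, with continuous rewards and sufficiently weak interaction and discounting. The critical fee is then of order $n^{4/3}$. Below this scale, every stationary equilibrium asymptotically earns the best reward in the network. At this scale, the payoffs converge almost surely to the ergodic constant of a deterministic equation. If the behaviours share their rewards and harmonic mean rates, its Hamiltonian is quartic, and above this scale the ranks are asymptotically uniform. For two behaviours we compute the Hamiltonian without these symmetry conditions.

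## 1 Introduction

An authority that promotes and demotes its subordinates would like its rules to resist manipulation. A natural safeguard is to make every line of conduct fair, so that nobody who follows it spends more time at the top than at the bottom. But a bureaucrat can be honest at some grades and corrupt at others, just as the owner of a computer can change its protection as an infection develops. What then protects the rules is the cost of changing one's conduct. The purpose of this paper is to find how large that cost has to be in a tall hierarchy.

We work in the model of Katsikas and Kolokoltsov (2018), whose agents have one of $n$ ranks and one of $m$ behaviours. A principal moves them between neighbouring ranks, and they change behaviour for a fee $f$. Under detailed balance, these authors obtain a main-order stationary solution in which everybody adopts the behaviour with the largest total reward and the ranks are uniformly occupied. Their derivation removes the decision term from the Bellman equation in all states, including the unoccupied ones. Behaviours are therefore compared as if each were kept for ever, and the fee disappears from the answer.

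We keep this term and let the rates vary independently from level to level. A heuristic shows what to expect. One level is worth an amount of order $n$. Over $\ell$ levels, fluctuations of the rates separate the values of two behaviours by about $n\sqrt\ell$, and crossing these levels takes time $\ell^2$. Switching pays when $n\sqrt\ell\approx f$, and it then earns about $f/\ell^2$ per unit of time. This is of order one when $\ell\approx n^{2/3}$ and $f\approx n^{4/3}$.

Theorem 1 confirms this under Assumptions 1–3 below. For example, take two behaviours with the same reward $w(i/n)$ and harmonic mean rates equal to one, and let $f\sim\phi n^{4/3}$. The equilibrium payoff rate converges to the unique $\Gamma$ for which
$$p'=\Gamma-w-\frac{\pi^2\sigma^4}{48\,\phi^3}\,p^4,\qquad p(0)=p(1)=0,$$
has a solution. Here $\sigma^2$ is the variance of the difference of the two inverse rates. The theorem also covers unequal rewards and any number of behaviours. It recovers the solution of Katsikas and Kolokoltsov when $f\gg n^2$.

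The game component goes back to Lasry and Lions (2007) and Huang et al. (2006). The model extends the botnet game of Kolokoltsov and Bensoussan (2016) and the corruption game of Kolokoltsov and Malafeyev (2017). For stationary equilibria on a fixed finite state space see Neumann (2020), and for recent work on mean-field switching see Liang et al. (2026).

The switching component is a Parrondo effect with feedback, see, e.g., Cao et al. (2004) and Ethier and Lee (2018). Dalang and Vinckenbosch (2014) study costly switching between given drifts. Mitake and Tran (2014) homogenize systems with prescribed fast switching, and Yilmaz and Zeitouni (2019) homogenize controlled walks in a random potential. Here no behaviour has a drift, and the quartic term is produced by the central limit fluctuations of the medium. We know of no earlier derivation of this scale or of this limit. Our use of superadditivity follows Dal Maso and Modica (1986).

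The explicit computation concerns a string in a Brownian tube, whose energy was studied by Lifshits and Setterqvist (2015). Schertzer (2018) connected this string with the extrema of Neveu and Pitman (1989), and Lifshits and Podchishchailov (2024) found the law of its slope by tilting the path. We use both ideas, together with the principle that taut strings minimize the number of extrema (Davies and Kovac, 2001). We need the total curvature of the string in the presence of a parabolic drift. The extrema themselves were studied by Faggionato (2009) for linear drift and by Le Doussal and Monthus (2003) for parabolic drift.

Section 2 sets up the model, and Section 3 reduces its equilibria to a linear programme. Section 4 constructs the effective Hamiltonian and evaluates it for two behaviours. Section 5 passes to the limit and ends with the main theorem. Section 6 discusses its scope.

## 2 Formal Model

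The states are the pairs $(i,j)\in H\times B$, where $H=\{1,\dots,n\}$ and $B=\{1,\dots,m\}$. We fix $m\ge2$ and let $n\to\infty$. Under behaviour $j$, the principal moves an agent from $i$ to $i+1$, and from $i+1$ to $i$, at the same rate $q_{ij}$. This is the detailed balance condition. Binary interactions within a level cause further moves, which depend on the population's distribution $x=(x_{ij})$. The two generators are
$$(Ah)_{ij}=q_{ij}(h_{i+1,j}-h_{ij})+q_{i-1,j}(h_{i-1,j}-h_{ij}),$$
$$(G_xh)_{ij}=\sum_k x_{ik}\bigl(q^{+k}_{ij}(h_{i+1,j}-h_{ij})+q^{-k}_{ij}(h_{i-1,j}-h_{ij})\bigr),$$
where terms leading out of $H$ are omitted. An agent earns $w_{ij}$ per unit of time. A change of behaviour is executed at rate $\lambda$ and costs $f\ge0$. We charge no fines for demotion.

A *stationary equilibrium* consists of a probability vector $x$, payoffs $g$, and decisions $u_{ij\to ik}\ge0$ with $\sum_{k\ne j}u_{ij\to ik}\le1$. It must satisfy three conditions. The first is the Hamilton–Jacobi–Bellman equation
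$$\delta_{dis}\,g_{ij}=w_{ij}+(Ag+\delta_{int}G_xg)_{ij}+\lambda\max_k(g_{ik}-g_{ij}-f)^+.\tag{1}$$
The second is that $\sum_{k\ne j}u_{ij\to ik}(g_{ik}-g_{ij}-f)$ equals the maximum in (1). The third is the stationary kinetic equation: for every array $h$,
$$\langle x,Ah+\delta_{int}G_xh\rangle+\lambda\sum_{i,j,k}x_{ij}u_{ij\to ik}(h_{ik}-h_{ij})=0.\tag{2}$$

*Remark.* We allow mixed decisions, so that equilibria exist by the usual fixed point argument, see Neumann (2020). Our results concern all equilibria, including the pure ones.

**Assumption 1.** *The vectors $(q_{i1},\dots,q_{im})$, $i\ge1$, are i.i.d. with values in a compact subset of $(0,\infty)^m$. At least one ratio $q_{1j}/q_{1k}$ is not almost surely constant. The rates $q_{ij}^{\pm k}\ge0$ are bounded uniformly in $n$, and are otherwise arbitrary.*

**Assumption 2.** *The rewards are $w_{ij}=w_j(i/n)$, with $w_j\in C[0,1]$.*

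**Assumption 3.** *The parameters may depend on $n$. They satisfy $\lambda\ge1$, $\delta_{dis}>0$, $\delta_{int}\ge0$, and*
$$n\,\delta_{int}\to0,\qquad (n^2+f)\,\delta_{dis}\to0.$$

In each of the three regimes ID$_1$–ID$_3$ of Katsikas and Kolokoltsov, the second limit implies the first.

We put
$$r_j=\mathbb E(1/q_{1j}),\qquad \xi_{ij}=\frac1{r_jq_{ij}}-1,$$
and let $W$ be a Brownian motion in $\mathbb R^m$ with the covariance of $\xi_1$. For $z\in\mathbb R^m$, let $\bar z$ be the mean of its coordinates and $|z|$ the maximum norm, and set
$$[z]=\max_jz_j-\min_jz_j,\qquad M(z)=\max_jz_j-\bar z.$$
Both functions are sublinear, and $[z]/m\le M(z)\le[z]$. Assumption 1 implies that $[W(1)]$ is an unbounded random variable. We write $\circ$ for the coordinatewise product, and identify a scalar $p$ with the vector $(p,\dots,p)$. Constants $C$ do not depend on $n$.

## 3 Stationary Problem

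Consider the linear programme
$$\gamma_n(w,f)=\min\{\gamma:\ Ah+w\le\gamma\text{ and }[h_i]\le f\text{ for all }i,\text{ for some }h\}.\tag{3}$$
Its value is nonincreasing in $f$ and 1-Lipschitz in $w$. Summing the constraints over $i$, and testing with $h=0$, gives
$$\max_j\frac1n\sum_iw_{ij}\le\gamma_n(w,f)\le\max_{i,j}w_{ij}.\tag{4}$$
Summing $Ah$ from either end of $H$ shows that, for $a\ge0$,
$$Ah\le a\quad\Longrightarrow\quad|h_{i+1,j}-h_{ij}|\le Cna.\tag{5}$$
In particular, the solution of $(Ah)_{ij}=\frac1n\sum_lw_{lj}-w_{ij}$ with $h_1=0$ is $O(n^2)$. So the left inequality in (4) is an equality once $f\ge Cn^2$.

Now take an equilibrium, and put $\gamma=\delta_{dis}\langle x,g\rangle$. Evaluating (1) at the extrema of $g$ gives $|\delta_{dis}g_{ij}|\le C$. If $D=\max|g_{i+1,j}-g_{ij}|$, then (1) and (5) give $D\le Cn(1+\delta_{int}D)$. Hence $D\le Cn$ for large $n$, and $\delta_{int}G_xg=o(1)$.

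Summing (1) over $i$ cancels $Ag$. Since $\lambda\ge1$, this yields $[g_i]\le f+Cn$. The total oscillation of $g$ is therefore at most $C(n^2+f)$, so that $\delta_{dis}g_{ij}=\gamma+o(1)$. It follows that $Ag+w\le\gamma+o(1)$, and $g$ is a competitor in (3) for the fee $f+Cn$.

For the opposite bound, let $\nu=\lambda\sum x_{ij}u_{ij\to ik}$. Equations (1) and (2), with $h=g$, give $\gamma=\langle x,w\rangle-f\nu$. Next insert in (2) a minimizer of (3) for the rewards $w+\psi$. Using (5), we get
$$0\le\gamma_n(w+\psi,f)-\langle x,w+\psi\rangle+Cn\delta_{int}+f\nu.$$
These estimates prove the following.

**Proposition 1.** *Under Assumptions 1–3, uniformly over stationary equilibria and states, $\delta_{dis}g_{ij}=\gamma+o(1)$, and*
$$\gamma\ge\gamma_n(w,f+Cn)-o(1),\qquad \gamma_n(w+\psi,f)\ge\gamma+\langle x,\psi\rangle-o(1)\tag{6}$$
*for each fixed $\psi\in C([0,1];\mathbb R^m)$.*

We next rescale (3). Put
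$$\varepsilon=n^{-1/3},\qquad\phi_n=\varepsilon^4f,\qquad t_i=i\varepsilon^2,\qquad c_j^\gamma(s)=r_j(\gamma-w_j(s)).$$
Let $S^n$ be the polygon through the points $(t_i,\varepsilon\sum_{l\le i}\xi_l)$. With an array $p_0,\dots,p_n\in\mathbb R^m$ we associate
$$p^n(s)=p_{\lceil ns\rceil},\qquad Z^n(t)=\int_0^tp^n(\varepsilon\tau)\circ dS^n(\tau).\tag{7}$$
Substitute $p_{ij}=r_jq_{ij}(h_{i+1,j}-h_{ij})/n$, that is, $h_{i+1}-h_i=n(1+\xi_i)\circ p_i$. Then $\gamma_n\le\gamma$ holds exactly when there are $z\in\mathbb R^m$ and an array with $p_0=p_n=0$ such that
$$n(p_i-p_{i-1})\le c^\gamma(i/n),\qquad 1\le i\le n,\tag{8}$$
$$\Bigl[z+Z^n(t_i)+\varepsilon\sum_{l\le i}p_l\Bigr]\le\phi_n,\qquad0\le i<n.\tag{9}$$
It suffices to have $p_n\ge0$, because lowering $p_n$ preserves both conditions.

For bounded $\gamma$, arrays that satisfy (8) with $p_0=0\le p_n$ have uniformly bounded size and total variation. For such arrays, integration by parts and the law of the iterated logarithm give, almost surely,
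$$\varepsilon\sup_{t\le1/\varepsilon}|Z^n(t)|\le Cn^{-2/3}\max_{i\le n}\Bigl|\sum_{l\le i}\xi_l\Bigr|\to0.\tag{10}$$

## 4 Cell Problem

Conditions (8) and (9) ask for a curve that has second derivative bounded above and stays in a random tube. This suggests the following quantity. For a compact interval $I$, a continuous path $Z:I\to\mathbb R^m$, a bounded measurable $c:I\to\mathbb R^m$ and $\phi>0$, let
$$E_I(Z,c,\phi)=\inf\Bigl\{\int_IM(U''-c)\,dt:\ U\in W^{2,\infty}(I;\mathbb R^m),\ [Z+U]\le\phi\text{ on }I\Bigr\}.$$
It is nonnegative, superadditive in $I$, jointly convex in $(Z,c,\phi)$ and nonincreasing in $\phi$. It depends on $Z$ only through its increments.

Suppose that $Z$ has $1/3$-Hölder seminorm at most $R$, where $R\ge1$. Mollifying $-Z$ on a scale proportional to $R^{-3}$ gives
$$E_I(Z,c,\phi)\le CR^6.\tag{11}$$
Here $C$ depends on $m$, $|I|$, $\sup|c|$ and a lower bound for $\phi$.

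For a second triple $(\hat Z,\hat c,\hat\phi)$, put $d=\sup[Z-\hat Z]+|\phi-\hat\phi|$. Then $E_I(Z,c,\phi+d)\le E_I(\hat Z,c,\hat\phi)$, and convexity in $\phi$ gives
$$E_I(Z,c,\phi)\le E_I(\hat Z,\hat c,\hat\phi)+|I|\sup[c-\hat c]+\frac{2d}{\phi}E_I(Z,c,\phi/2).\tag{12}$$
Finally, the mean value theorem, applied to differences of coordinates, gives for every $D\in W^{2,\infty}$
$$\sup_{[t,t+1]}[D']\le[D(t+1)-D(t)]+\int_t^{t+1}[D''].\tag{13}$$

**Lemma 1.** *Let $1\le\ell\le L$ be integers, and let $I_k=[kL,(k+1)L+\ell]$. If $J$ is the union of $N$ consecutive intervals $I_k$, then*
$$E_J(Z,c,\phi)\le(1+C/\ell)\sum_kE_{I_k}(Z,c,\phi)+CN\phi,$$
*where $C$ depends only on $m$.*

*Proof.* Choose an admissible $U^k$ on each $I_k$. On the overlap $O=I_k\cap I_{k+1}$, put $D=U^{k+1}-U^k$ and $U=U^k+\chi D$. Here $\chi$ is a smooth cutoff rising from 0 to 1, with $|\chi'|\le C/\ell$ and $|\chi''|\le C/\ell^2$. The glued curve is admissible by convexity. On $O$,
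$$M(U''-c)\le M((U^k)''-c)+M((U^{k+1})''-c)+2|\chi'|[D']+|\chi''|[D].$$
We have $[D]\le2\phi$, and $[D'']$ is at most $m$ times the sum of the first two terms on the right. By (13), $\int_O[D']\le4\phi\ell+\int_O[D'']$. Summing over the overlaps and minimizing over the $U^k$ finishes the proof. ∎

For constant vectors $c,p\in\mathbb R^m$, define
$$e_L(c,p,\phi)=\mathbb E\,E_{[0,L]}(p\circ W,c,\phi).$$
This is finite by (11), superadditive in $L$, and $O(L)$ by Lemma 1. We may therefore set
$$\mathcal H(c,p,\phi)=\lim_{L\to\infty}\frac{e_L}L=\sup_L\frac{e_L}L,\qquad F(c,p)=\bar c-\mathcal H(c,p,\phi),\qquad K=\mathcal H(0,1,1).\tag{14}$$
We suppress the dependence of $F$ on $\phi$. The functions $e_L$ and $\mathcal H$ are finite and convex, hence locally Lipschitz. The identity
$$\bar c-M(U''-c)=\overline{U''}+\min_j(c_j-U_j'')$$
shows that $F$ is nondecreasing in $c$, and that $F(c+a,p)=F(c,p)+a$ for scalar $a$. For scalar $p\neq0$, rescaling time by $\phi^2/p^2$ and height by $\phi$ gives $\mathcal H(0,p,\phi)=Kp^4/\phi^3$. This also holds trivially for $p=0$.

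For a lower bound on $\mathcal H$, let $L\ge2$ and $\zeta(t)=\min(t,1,L-t)$. Then $\int\zeta U''=\Delta U$, where $\Delta U=U(0)-U(1)-U(L-1)+U(L)$. An admissible curve has $[\Delta U+\Delta Z]\le4\phi$, so sublinearity gives
$$E_{[0,L]}(Z,c,\phi)\ge M\bigl(-\Delta Z-(L-1)c\bigr)-4\phi.$$
Taking expectations and letting $L\to\infty$ yields $\mathcal H\ge M(-c)$, that is, $F\le\min_jc_j$. Taking $L=2$ and $c=0$ yields $K>0$, because $[\Delta W]$ is unbounded. We collect these facts.

**Proposition 2.** *Under Assumption 1, $0<K<\infty$. The function $F$ is concave, locally Lipschitz and nondecreasing in $c$, and $F(c+a,p)=F(c,p)+a$ for scalar $a$. For scalar $p$,*
$$\min_jc_j-\frac{Kp^4}{\phi^3}\le F(c,p)\le\min\Bigl\{\min_jc_j,\ \max_jc_j-\frac{Kp^4}{\phi^3}\Bigr\}.\tag{15}$$

Optimal arrays depend on the whole environment. We therefore need an averaging statement that holds for all arrays simultaneously.

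**Lemma 2.** *Under Assumption 1, the following holds with probability one, along every subsequence of $n$. Let $\phi_n\to\phi\in(0,\infty)$, and let measurable functions $c^n$ converge uniformly on $[0,1]$ to a continuous $c$. Let $p^n:[0,1]\to\mathbb R^m$ have uniformly bounded size and total variation, and converge to $p$ in $L^1$. Define $Z^n$ by the integral in (7). Then, for $0\le a<b\le1$,*
$$\varepsilon E_{[a/\varepsilon,\,b/\varepsilon]}\bigl(Z^n,c^n(\varepsilon\,\cdot),\phi_n\bigr)\to\int_a^b\mathcal H(c(s),p(s),\phi)\,ds.$$

*Proof.* We use the strong invariance principle of Einmahl (1987): bounded, centred i.i.d. vectors can be coupled with a Brownian motion of the same covariance so that $\sum_{l\le i}\xi_l-W(i)=o(i^{1/3})$ almost surely. Thus $S^n$ is within $o(1)$ of the Brownian motion $W_n(t)=\varepsilon W(t/\varepsilon^2)$, uniformly on $[0,2/\varepsilon]$. Extend $p^n$ and $c^n$ beyond $s=1$ by their values there.

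Fix integers $L\ge1$ and $0\le\ell\le L$, and define $I_k$ as in Lemma 1. Let $X_k=E_{I_k}(Z^n,c^n(\varepsilon\,\cdot),\phi_n)$. Let $R_k$ be one plus the $1/3$-Hölder seminorm of $W_n$ on $I_k$. Integration by parts gives three estimates for the path $\hat Z=\int p^n(\varepsilon\,\cdot)\circ dW_n$:

- It is uniformly within $o(1)$ of $Z^n$.
- Its Hölder seminorm on $I_k$ is at most $CR_k$.
- For a constant vector $\hat p$, the increments of $\hat Z-\hat p\circ W_n$ on $I_k$ are at most $CR_k\bigl(\sup_{\varepsilon I_k}|p^n-\hat p|+\operatorname{TV}_{\varepsilon I_k}p^n\bigr)$.

Apply (11), and (12) in both directions. For constants $(\hat c,\hat p,\hat\phi)$ in a compact set with $\hat\phi>0$, we obtain $X_k\le CR_k^6$ and
$$|X_k-E_{I_k}(\hat p\circ W_n,\hat c,\hat\phi)|\le CR_k^7\,d_k,\tag{16}$$
where
$$d_k=\sup_{\varepsilon I_k}\bigl(|p^n-\hat p|+|c^n-\hat c|\bigr)+\operatorname{TV}_{\varepsilon I_k}p^n+|\phi_n-\hat\phi|+o(1).$$

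The sequences $R_k^{14}$ and $E_{I_k}(\hat p\circ W_n,\hat c,\hat\phi)$ are stationary and 1-dependent in $k$. They have all moments, and their laws do not depend on $n$. By the eighth moment inequality, an average of order $n^{1/3}$ consecutive terms misses its mean by a fixed amount with probability $O(n^{-4/3})$. By Borel–Cantelli, these averages converge almost surely, simultaneously for all $L,\ell$, all rational triples and all rational ranges of $\varepsilon kL$. We work on this event.

Approximate $(c,p,\phi)$ within $\eta$ in $L^1$ by a step function with rational values and breakpoints, and use its values in (16). The $d_k$ are bounded, and $\limsup\varepsilon\sum_kd_k\le C\eta$. By Cauchy–Schwarz, $\limsup\varepsilon\sum_kR_k^7d_k\le C\sqrt\eta$. The same inequality lets us approximate $a,b$ by rationals, and add or remove boundedly many blocks. Letting $\eta\to0$ gives
$$\varepsilon\sum_{k:\ \varepsilon kL\in[a,b]}X_k\to\frac1L\int_a^be_{L+\ell}(c,p,\phi)\,ds.$$
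For the lower bound, take $\ell=0$, use superadditivity, and let $L\to\infty$. For the upper bound, Lemma 1 bounds the upper limit by
$$\Bigl(1+\frac C\ell\Bigr)\frac{L+\ell}L\int_a^b\mathcal H\,ds+\frac{C\phi}L.$$
Let $L\to\infty$, and then $\ell\to\infty$. ∎

For two behaviours the cell problem can be solved. Let $\rho_1,\rho_2$ be independent three-dimensional Bessel processes started at 0, and let $T_1,T_2$ be their hitting times of 1. Define
$$T=T_1+T_2,\qquad V=\sum_{k=1}^2\int_0^{T_k}(1-\rho_k(t))\,dt,$$
$$\Psi(\kappa)=\sqrt{\frac\pi2}\;\mathbb E\Bigl[T^{-1/2}\cosh(\kappa V)\,e^{-\kappa^2T^3/24}\Bigr].\tag{17}$$

**Proposition 3.** *Let Assumption 1 hold with $m=2$, and put $\sigma^2=\operatorname{Var}(\xi_{11}-\xi_{12})$. For scalar $p\ne0$,*
$$F(c,p)=\frac{c_1+c_2}2-\alpha\,\Psi\Bigl(\frac{c_1-c_2}\alpha\Bigr),\qquad\alpha=\frac{\sigma^4p^4}{8\phi^3}.\tag{18}$$
*The function $\Psi$ is continuously differentiable, with $|\Psi'|<1/2$ and $\Psi(0)=\pi^2/6$. In particular, $K=\pi^2\sigma^4/48$.*

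*Proof.* Here $M(z)=|z_1-z_2|/2$, so only $U_1-U_2$ matters. Rescale time by $(2\phi/\sigma p)^2$ and height by $2\phi$, and put $\kappa=(c_1-c_2)/\alpha$. Then
$$\mathcal H=\alpha\lim_{L\to\infty}\frac{\mathbb E\,Q(Y)}{2L},\qquad Q(Y)=\inf\Bigl\{\int_0^L|v''|:\ |v-Y|\le\tfrac12\Bigr\},\tag{19}$$
where $Y(t)=\beta(t)+\kappa t^2/2$ and $\beta$ is a standard Brownian motion.

*Step 1: curvature counts extrema.* A point $\tau$ is an *$a$-minimum* of a path $y$ if, on both sides of $\tau$, the path reaches $y(\tau)+a$ without first going below $y(\tau)$. The interval between the two nearest such points is its *valley*. An $a$-maximum is an $a$-minimum of $-y$. Let $N_a(y)$ count the $a$-extrema whose valleys lie in $[0,L]$.

Say that $y$ makes $k$ *swings* of size $a$ if, along some $k+1$ increasing times, its increments alternate in sign and have modulus at least $a$. If $y$ makes $k+1$ swings, then $N_a(y)\ge k$: choose the times to maximize the sum of these moduli. Conversely, if the local extreme values of $y$ are distinct, consecutive $a$-extrema alternate and differ by at least $a$. So $k\ge1$ of them give $k+1$ swings. Almost surely this converse applies to $Y-\mu t$ for almost every $\mu$.

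Put $Q_a(Y)=\int_{\mathbb R}N_a(Y-\mu t)\,d\mu$. We claim that
$$Q_a(Y)\le Q(Y)\le Q_{a'}(Y),\qquad 0<a'<1<a.\tag{20}$$
If $Y-\mu t$ makes $k+1$ swings of size $a>1$, every admissible $v$ has $v'=\mu$ at $k$ points or more. Banach's indicatrix formula gives the left inequality.

For the right inequality, fix $b\in(a',1)$ and a polygon $\hat Y$ with $2\sup|Y-\hat Y|<\min(b-a',1-b)$. Among the polygons $v$ with the same nodes and $|v-\hat Y|\le b/2$, choose one that minimizes $\operatorname{TV}(v')$. The optimality conditions provide numbers $\theta\in[-1,1]$ at the interior nodes, equal to $1$ at convex corners of $v$ and to $-1$ at concave corners. Extend $\theta$ to a polygon that vanishes outside $(0,L)$. After two summations by parts, the conditions read
$$v=\hat Y-b/2\ \text{ where $\theta'$ jumps up},\qquad v=\hat Y+b/2\ \text{ where $\theta'$ jumps down}.$$

Suppose that $\mu$ is not a slope of $v$, and that $v'-\mu$ changes sign $k\ge1$ times. Consider a maximal interval on which $v-\mu t$ increases. The value of $\theta$ at its left end exceeds the value at its right end, while $\theta'\ge0$ just outside both ends. So in this closed interval $\theta'$ jumps down and later jumps up. Between these two nodes, $\hat Y-\mu t$ rises by more than $b$. Decreasing intervals are symmetric.

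Keeping the more extreme endpoint at each junction, we see that $Y-\mu t$ makes $k+1$ swings of size $a'$. Hence $k\le N_{a'}(Y-\mu t)$. Integrating in $\mu$ and rounding the corners of $v$ proves (20).

*Step 2: the expected count.* We use the following description, due to Neveu and Pitman (1989); see also Faggionato (2009). The 1-minima of a two-sided standard Brownian motion, marked by their valleys, form a stationary marked renewal process of intensity $1/2$. Under its Palm law, the two sides of a valley are independent three-dimensional Bessel processes run from 0 to 1. Thus a typical valley has width $T$ and area $V$.

For an interval $J$, let
$$\mathcal E_J=\exp\Bigl(\int_J(\kappa t-\mu)\,d\beta-\frac12\int_J(\kappa t-\mu)^2dt\Bigr).$$
The expected number of 1-minima of $Y-\mu t$ equals $\mathbb E\sum_J\mathcal E_J$, where $J$ runs over the valleys of 1-minima of $\beta$ contained in $[0,L]$. To see this, classify valleys by the smallest interval with endpoints on a fine grid that contains them. The number in each class depends only on the increments in that interval, so Girsanov's formula can be applied on that interval alone. Then refine the grid. Dominated convergence applies, because the number of valleys and $\sup_J\mathcal E_J$ are square integrable.

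The path has equal values at the two ends of a valley. If the valley has midpoint $t_0$, width $T$ and area $V$, integration by parts therefore gives
$$\log\mathcal E_J=\kappa V-\frac{\kappa^2T^3}{24}-\frac T2(\mu-\kappa t_0)^2.$$
Integrate over $\mu$ and apply Campbell's formula. Maxima give the same expression with $-\kappa$ in place of $\kappa$. Hence
$$\mathbb E\,Q_1(Y)=\mathbb E\Bigl[(L-T)^+\sqrt{2\pi/T}\,\cosh(\kappa V)\,e^{-\kappa^2T^3/24}\Bigr].$$
By Brownian scaling, $\mathbb E\,Q_a(Y)/(2L)\to a^{-3}\Psi(a^3\kappa)$ for every $a>0$.

*Step 3: conclusion.* Since $\mathbb Ee^{-\mu^2T/2}=(\mu/\sinh\mu)^2$, we have
$$\Psi(0)=\frac12\int_{\mathbb R}\frac{\mu^2}{\sinh^2\mu}\,d\mu=\frac{\pi^2}6.$$
Moreover, $0\le V\le T$, and $T$ has an exponential moment. So $\Psi$ is $C^1$ on $\mathbb R$ and analytic away from 0. Letting $a,a'\to1$ in (19) and (20) proves (18).

By (18) and Proposition 2, $\Psi$ is convex and $\Psi(\kappa)-|\kappa|/2$ is bounded. Thus $|\Psi'|\le1/2$. If equality held at a point, it would hold on a half-line, and then up to the origin by analyticity. This contradicts $\Psi'(0)=0$. ∎

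## 5 Limiting Problem

The candidate limit is the following problem for a number $\Gamma$ and a scalar function $p$:
$$p'(s)=F\bigl(c^\Gamma(s),p(s)\bigr),\qquad p(0)=p(1)=0.\tag{21}$$

**Lemma 3.** *For every $\phi>0$, problem (21) has exactly one solution $(\Gamma,p)$. The function $p$ is bounded uniformly in $\phi$ and in bounded sets of rewards. For $\gamma>\Gamma$, the solution of $p'=F(c^\gamma,p)$ with $p(0)=0$ exists on $[0,1]$ and is positive at 1.*

*Proof.* Consider the set of $\gamma$ for which this initial value problem has a solution on $[0,1]$ with $p(1)\ge0$. By (15), it contains $\max w$ and no number below $\min w$. For bounded $\gamma$ in this set we have $p'\le C$, and hence $|p|\le C$. The set is therefore closed. At its minimum, $p(1)=0$ by continuous dependence. The remaining assertions follow by comparison, since $F(c^\gamma,p)$ increases in $\gamma$ at rate at least $\min_jr_j$. ∎

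Write $\Gamma(w,\phi)$ for this constant. Let $\Gamma_\infty(w)$ be the unique root $\gamma$ of
$$\int_0^1\min_j r_j(\gamma-w_j(s))\,ds=0.\tag{22}$$
From now on we work on the event where (10) and Lemma 2 hold. This event depends neither on the rewards nor on the fees.

We begin with the bound from below. Let $f=o(n^2)$, and pass to a subsequence along which $\gamma_n\to\gamma$. Take arrays satisfying (8) and (9) at the value $\gamma_n$, with $p_0=p_n=0$, and put $c^n(s)=c^{\gamma_n}(\lceil ns\rceil/n)$. By Helly's theorem, we may assume that the polygons $P^n$ through $(i/n,p_i)$ converge pointwise to some $P$. Then $p^n\to P$ in $L^1$, and
$$P(0)=P(1)=0,\qquad P_j(b)-P_j(a)\le\int_a^bc_j^\gamma\,ds\quad(a<b).\tag{23}$$

The curve $U(t)=z+\varepsilon^{-1}\int_0^tP^n(\varepsilon\tau)\,d\tau$ satisfies
$$U''\le c^n(\varepsilon\,\cdot),\qquad[Z^n+U]\le\phi_n+C\varepsilon\qquad\text{on }[0,1/\varepsilon].$$
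Multiply the second inequality by $\varepsilon^2$. Since $[z]\le\phi_n$ and $\varepsilon^2\phi_n=f/n^2\to0$, estimate (10) gives $[\int_0^sP]=0$ for all $s$. So all coordinates of $P$ equal $\bar P$ almost everywhere.

The first inequality gives $M(U''-c^n)\le\overline{c^n}-\overline{U''}$. Integrate this and apply Lemma 2. For every finite positive $\phi\ge\limsup\phi_n$, we obtain
$$\bar P(b)-\bar P(a)\le\int_a^bF(c^\gamma,\bar P)\,ds,\qquad0\le a<b\le1.\tag{24}$$

We distinguish three cases.

- Suppose $\phi_n\to\phi\in(0,\infty)$, and let $p$ solve (21). If $\gamma<\Gamma$, then (24) shows that $D=\bar P-p$ satisfies $dD\le(\omega D-\eta)\,ds$, for a bounded function $\omega$ and some $\eta>0$. Then $De^{-\int\omega}$ is strictly decreasing, which contradicts $D(0)=D(1)=0$. Hence $\gamma\ge\Gamma(w,\phi)$.
- Suppose $\phi_n\to0$. Then (24) and (15) give $K\int\bar P^4\le C\phi^3$ for every $\phi>0$. So $P=0$ almost everywhere, and (23) gives $c^\gamma\ge0$. Hence $\gamma\ge\max w$.
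- Suppose $\phi_n\to\infty$. By (23), $\bar P'\le\min_jc_j^\gamma$ as measures on $(0,1)$, and $\bar P(0+)\le0\le\bar P(1-)$. Hence $\gamma\ge\Gamma_\infty(w)$.

The bound from above has an additional difficulty. Correcting an array changes the tube (9) in which it has to lie, and these changes accumulate along the hierarchy. We resolve this with a fixed point.

**Proposition 4.** *Under Assumptions 1 and 2, almost surely, $\phi_n\to\phi\in(0,\infty)$ implies $\gamma_n(w,f)\to\Gamma(w,\phi)$.*

*Proof.* It remains to show that $\gamma_n\le\gamma$ for large $n$ whenever $\gamma>\Gamma$. Put $c=c^\gamma$ and $c^n(s)=c(\lceil ns\rceil/n)$. Let $p^*$ be the corresponding solution from Lemma 3, and let $\eta=\min(1,p^*(1))$. Let $\Lambda>0$ be a Lipschitz constant of $F(c(s),\cdot)$ on the vectors of norm at most $\sup|p^*|+1$, uniformly in $s$.

Let $\mathcal K_n$ be the set of arrays that satisfy $p_0=0$, condition (8), and
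$$|p_i-p^*(i/n)|\le\eta\,e^{2\Lambda(i/n-1)}.$$
This set is compact and convex, and its members have $p_n\ge0$. It is nonempty for large $n$. Indeed, $(p^*)'\le\min_jc_j$, so it contains $p^*(i/n)-\eta_ni/n$ for suitable $\eta_n\to0$.

We claim that, for large $n$, every $p\in\mathcal K_n$ admits $\tilde p\in\mathcal K_n$ and $z\in\mathbb R^m$ with
$$\Bigl[z+Z^n(t_i)+\varepsilon\sum_{l\le i}\tilde p_l\Bigr]\le\phi_n,\qquad 0\le i<n,\tag{25}$$
where $Z^n$ is built from $p$. The pairs $(p,\tilde p)$ with this property form a projection of a polyhedron, and hence a closed convex set. Given the claim, Kakutani's theorem provides a pair with $\tilde p=p$. This array satisfies (8) and (9), so $\gamma_n\le\gamma$.

Suppose that the claim fails for arrays $p^n$ along a subsequence. By Helly's theorem we may assume that $p^n\to p$ in $L^1$. Choose an admissible curve $U$ whose cost is within 1 of
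$$E_{[0,1/\varepsilon]}\bigl(Z^n,c^n(\varepsilon\,\cdot),\phi_n-\sqrt\varepsilon\bigr).$$
Lemma 2 bounds its cost from below on the parts corresponding to $[0,s]$ and $[s,1]$, and determines its total cost. Therefore
$$\varepsilon\int_0^{s/\varepsilon}M\bigl(U''-c^n(\varepsilon t)\bigr)\,dt\to\int_0^s\mathcal H(c,p,\phi).\tag{26}$$
The convergence is uniform in $s$, since these functions are monotone and their limit is continuous.

Adding a scalar function to $U$ changes neither its cost nor its admissibility. We may thus arrange that $\max_j(U_j''-c_j^n(\varepsilon\,\cdot))=0$ almost everywhere, and that $\max_jU_j'(0)=0$. Then $\overline{U''}=\overline{c^n}-M(U''-c^n)$. By (10), (13) and (26), $\varepsilon[U']\to0$ uniformly. Consequently, for every $j$ and uniformly in $s$,
$$\varepsilon U_j'(s/\varepsilon)\to\int_0^sF(c,p).$$
This limit differs from $p^*(s)$ by at most
$$\int_0^s\Lambda\eta\,e^{2\Lambda(s'-1)}\,ds'\le\tfrac12\eta\,e^{2\Lambda(s-1)}.$$

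Set $\tilde p_0=0$, and $\tilde p_i=\varepsilon U'(t_i)$ for $i\ge1$. Our normalization of $U$ gives (8), so $\tilde p\in\mathcal K_n$ for large $n$. By (26), $\operatorname{TV}(U')=O(1/\varepsilon)$. Hence
$$\varepsilon\sum_{l\le i}\tilde p_l=U(t_i)-U(0)+O(\varepsilon).$$
So (25) holds with $z=U(0)$, which is a contradiction. ∎

The remaining upper bounds follow quickly. If $\phi_n\to0$, use (4). If $\phi_n\to\infty$, monotonicity in the fee gives $\limsup\gamma_n\le\Gamma(w,\phi)$ for every $\phi$. Integrating (21) and using (15) gives $\int\min_jc_j^\Gamma\le C/\phi^3$. Letting $\phi\to\infty$, we get $\limsup\gamma_n\le\Gamma_\infty(w)$. If all $w_j$ coincide and all $r_j$ coincide, then $\Gamma_\infty=\int w_1$, and (4) gives $\gamma_n\to\int w_1$ with no upper restriction on $f$.

We finally turn to the population. Let $\varrho^n$ be the measure on $[0,1]\times B$ that gives mass $x_{ij}$ to $(i/n,j)$. In any of the fee regimes considered, write $\Gamma_*(w)$ for the limit of $\gamma_n(w,f)$. Replacing $f$ by $f+Cn$ does not change the regime. Proposition 1 therefore shows that $\delta_{dis}g_{ij}\to\Gamma_*(w)$, and that every weak limit point $\varrho$ of $\varrho^n$ satisfies
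$$\Gamma_*(w+\psi)\ge\Gamma_*(w)+\langle\varrho,\psi\rangle\qquad\text{for all continuous }\psi.\tag{27}$$
If $\Gamma_*=\max w$, the choice $\psi=-w$ shows that $\varrho$ is carried by the maximizers. In general, (27) identifies $\langle\varrho,\psi\rangle$ with the derivative of $\Gamma_*$ in the direction $\psi$, whenever the two-sided derivative exists. This gives the uniform distributions stated below.

In the critical regime, let $(\Gamma^\tau,p^\tau)$ solve (21) for the rewards $w+\tau\psi$. Then $\Gamma^\tau-\Gamma=O(\tau)$ by the Lipschitz property of (3), and $p^\tau-p=O(\tau)$ by Gronwall's inequality. Suppose that $F$, with scalar second argument, is differentiable at $(c^\Gamma(s),p(s))$ for almost every $s$. Dominated convergence then gives, in $L^1$,
$$(p^\tau-p)'=F_p\,(p^\tau-p)+\sum_jr_jF_{c_j}\,(\Gamma^\tau-\Gamma-\tau\psi_j)+o(\tau).$$
Here $F_{c_j}\ge0$ and $\sum_jF_{c_j}=1$. Multiply by $\exp(-\int_0^sF_p)$ and integrate, using the boundary conditions. We find that $\varrho$ is unique, with density
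$$\varrho_j(s)\ \propto\ r_j\,F_{c_j}\bigl(c^\Gamma(s),p(s)\bigr)\exp\Bigl(-\int_0^sF_p(c^\Gamma,p)\Bigr).\tag{28}$$
If all $w_j$ coincide and all $r_j$ coincide, we use only directions $\psi$ with equal coordinates. By (15), the same computation then involves only the smooth function $c-Kp^4/\phi^3$, and it gives the distribution of ranks.

Now let $m=2$. Then $F$ is differentiable where $p\ne0$, by Proposition 3. It is also differentiable where $p=0$ and $c_1\ne c_2$, by (15). Almost everywhere on the remaining set of $s$ we have $p'=0$, which forces $w_1=w_2=\Gamma$. Wherever $p\ne0$, both derivatives $F_{c_j}=\frac12\mp\Psi'$ are positive. Lastly, $p\equiv0$ would force $\max(w_1,w_2)\equiv\Gamma$.

This completes the proof of the main result.

**Theorem 1.** *Let Assumptions 1–3 hold. Almost surely, for every choice of stationary equilibria, $\delta_{dis}g_{ij}$ converges uniformly over the states, as follows.*

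1. *If $f/n^{4/3}\to0$, the limit is $\max_{s,j}w_j(s)$. Every limit point of $\varrho^n$ is carried by the maximizers of the reward.*
2. *If $f/n^{4/3}\to\phi\in(0,\infty)$, the limit is the constant $\Gamma(w,\phi)$ of problem (21).*
3. *If $f/n^{4/3}\to\infty$ and $f/n^2\to0$, the limit is the root $\Gamma_\infty(w)$ of (22).*
4. *If $f/n^2\to\infty$, the limit is $\max_j\int_0^1w_j$. If a single behaviour $b$ attains this maximum, $\varrho^n$ converges to the uniform distribution on $[0,1]\times\{b\}$.*

*(a) Suppose that $w_j=w_1$ and $r_j=r_1$ for all $j$. In case 2, problem (21) reads*
$$p'=r_1(\Gamma-w_1)-\frac{K}{\phi^3}\,p^4,\qquad p(0)=p(1)=0,$$
*and the distribution of ranks converges weakly to the density proportional to*
$$\exp\Bigl(\frac{4K}{\phi^3}\int_0^sp^3\Bigr).$$
*It converges to the uniform density whenever $f/n^{4/3}\to\infty$.*

*(b) Suppose that $m=2$. Then $F$ is given by (17) and (18), and $K=\pi^2\sigma^4/48$. In case 2, if the set $\{w_1=w_2=\Gamma\}$ has measure zero, $\varrho^n$ converges weakly to the density (28). In particular, if $w_2<w_1$ everywhere and $w_1$ is not constant, behaviour 2 keeps a positive limiting share of the population for every $\phi\in(0,\infty)$.*

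*Remark.* In part (a), with nonconstant $w_1$, the three payoffs below, at and above the critical scale are distinct. Integrating the equation gives $r_1(\Gamma-\int w_1)=K\phi^{-3}\int p^4>0$. On the other hand, the solution started from 0 with $\gamma=\max w_1$ is positive at $s=1$. Hence $\int w_1<\Gamma<\max w_1$.

## 6 Discussion

Detailed balance for each behaviour separately does not keep a hierarchy fair. Even when the behaviours have identical rewards and statistically identical rates, agents can use the local differences between them to climb. With rewards of order one, a fee that is $o(n^{4/3})$ has asymptotically no deterrent effect on this. At the critical scale, a behaviour that pays less at every level can still be worth using to reach better ranks. The law of the rates enters the limit only through the means and covariances of their inverses.

Our results concern stationary equilibria, with interactions weak enough to vanish from the limit. We have not treated the time-dependent problem, nor the window $f\asymp n^2$ for unequal behaviours. For $m\ge3$ the constant $K$ is characterized by (14), but we have not evaluated it. It would be interesting to know how the quartic law changes when binary interactions are strong enough to survive in the limit.
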